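# OFF-LINE LEARNING AT AN EXPONENTIAL RATE: THEOREMS FOR BLACK-BOX MINIMIZATION OF RIEMANN INTEGRABLE FUNCTIONS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A function $f$ on the unit cube is to be minimized from $M$ observations

$$Y(x)=f(x)+e(x), \qquad (1)$$

where the noise is sub-Gaussian. Yakowitz (1992) bounded the probability of missing the essential infimum by more than $d$ by $O(\sqrt M\exp(-\gamma\sqrt M))$. We give a single rule for which this probability is $O(\exp(-\gamma M))$ for every Riemann integrable $f$ and every $d>0$. The constant $\gamma>0$ depends on $f$, $d$ and the noise level, but the rule knows none of them.

For narrow wells and Gaussian noise, we show that the best worst-case exponent is the integrated squared depth of the well divided by twice the noise variance. Up to a factor as near to one as desired, one rule attains it simultaneously for periodic Hölder classes of order at most one, with $d$ small, and for step functions whose best step is sufficiently short.

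Two further theorems, also for Gaussian noise, mark the limits. Exponential convergence for all Riemann integrable functions is possible if and only if the number of sampling stages may tend to infinity. No rule achieves it for all bounded measurable functions.

## 1 BACKGROUND AND A TOURNAMENT ALGORITHM

### 1.1 A Motivating Problem

Yakowitz (1992) came to black-box optimization by way of the 8 puzzle. The expected search effort proved to be a step function of the weight in the heuristic, so stochastic approximation made no progress. He therefore sought rules that need no prior analysis of the objective. For a simulation budget $M$, he proposed drawing $\sqrt M$ random points and observing each of them $\sqrt M$ times.

If the locations of the steps were known, the task would be a selection among finitely many systems, and the error probability would be exponentially small in $M$ (Dai 1996, Glynn and Juneja 2004). We ask whether this rate survives when the steps are unknown, and with what exponent.

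There is an obstacle. A rule meant for every step function must consider more and more candidates as $M$ grows. Most of them receive a vanishing share of the budget, and any of these can look best through an accident of probability $e^{-o(M)}$.

Our rule has two main features. Candidates backed by the weakest evidence enter a tournament first, and must survive ever longer matches against better established candidates. This gives the exponential rate. Also, nearly the whole budget goes into one evenly spread scan, which is then read at all resolutions. This gives the sharp exponent without knowledge of the width of the well.

### 1.2 The Off-Line Minimization Problem

Let $\mathcal X=[0,1)^D$. Objective functions are bounded and Borel measurable, and $f_{min}$ is the Lebesgue-essential infimum of $f$. Shifts and distances in $\mathcal X$ are taken modulo 1.

**Definition 1** *An* **off-line rule** *prescribes, for each $M$, how to choose at most $M$ design points $x_n$ sequentially and then a final point $X_M$. Randomization is allowed. Its error probability is*

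$$\mathrm{err}(f,d,M)=P[f(X_M)\ge f_{min}+d].$$

*The rule is* **exponentially convergent** *at $f$ if $\limsup_M M^{-1}\log \mathrm{err}(f,d,M)<0$ for every $d>0$.*

**Assumption 1** *For some $\sigma>0$, the noise $e_n$ in the $n$th observation satisfies*

$$E[\exp(ue_n)\mid \text{past},\,x_n]\le \exp(u^2\sigma^2/2)\quad\text{for all real }u.$$

This is the conditional form of the generalized Gaussian condition in Yakowitz (1992). By *Gaussian noise* we mean independent $N(0,\sigma^2)$ noise.

### 1.3 Components of the Algorithm

i. **Cells.** Halve $\mathcal X$ repeatedly, taking the coordinates in cyclic order. After $j$ halvings there are $2^j$ half-open *cells of level $j$*, each with a binary address of length $j$.

ii. **Scan points.** The address of the point $s_n$, $n\ge0$, consists of the binary digits of $n$, least significant first, followed by zeros. Any $2^j$ consecutive scan points thus include one from each cell of level $j$.

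iii. **Matches.** In a *match of size $n$*, two points each receive $n$ fresh observations. The point with the lower average wins.

iv. **Ladders.** A *ladder with base $L$* on points $z_1,\dots,z_Q$, where $Q^2\le L$, starts with $z_Q$ as holder. For $q=Q-1,\dots,1$, the holder plays $z_q$ in a match of size $\lfloor L/q^2\rfloor$, and the winner becomes the holder. A ladder uses at most $3.3L$ observations.

All ties are broken in a fixed way.

### 1.4 The Steps

Fix $0<\varepsilon\le 1/10$. This is the only parameter. Put $L=\varepsilon M/7$, and let $J$ be the largest integer with $J^42^J\le L$. If $L<2$, return an arbitrary point.

1. **Scan.** Observe each of the first $N=\lceil(1-\varepsilon)M\rceil$ scan points once. For each cell $c$ of level $j\le J$, let $m_c$ be the average of the first $\lfloor N/2^j\rfloor$ observations in $c$.

2. **Heats.** For each pair $1\le i\le j\le J$, take the centers of the $2^i$ cells of level $j$ with the lowest $m_c$. Play a balanced knockout among them, with matches of size $\lfloor L2^{l-i}/j^4\rfloor$ in round $l=1,\dots,i$. Call the winner $z_q$, where $q=j(j-1)/2+i$.

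3. **Ladder.** Play a ladder with base $L$ on the points $z_q$, and return its winner as $X_M$.

Each round of a heat uses at most $2L/j^4$ observations, so the heats use at most $L\sum_j j(j+1)/j^4<2.9L$. The total is at most $N+6.2L\le M$.

## 2 THEOREMS FOR THE ERROR EXPONENT

### 2.1 The Riemann Integrable Case

Define the *energy* of the well of depth $d$ by

$$I(f,d)=\int_{\mathcal X}(f_{min}+d-f(x))_+^2\,dx .$$

It is positive for every $d>0$. Let $\omega_j(\delta)$ be the total volume of the level $j$ cells on which $\sup f-\inf f>\delta$. By Riemann's criterion, $f$ is Riemann integrable exactly when $\omega_j(\delta)\to0$ for every $\delta>0$.

**Theorem 1** *Let Assumption 1 hold. Suppose that $0<\delta\le d$ and $j\ge1$ satisfy*

$$\omega_j(\delta)\le \frac{\varepsilon I(f,d)}{d^2},\qquad \frac{\varepsilon M}{7}\ge j^42^j\max\Big\{1,\frac{1600\sigma^2}{\delta^2}\Big\}. \qquad (2)$$

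*Then the rule of §1.4 satisfies*

$$\mathrm{err}(f,d+4\delta,M)\le 2\exp\Big(-(1-5\varepsilon)\frac{M\,I(f,d)}{2\sigma^2}\Big)+\exp\Big(-\frac{\varepsilon^2\delta^4M}{10^4\sigma^2d^2j^6}\Big). \qquad (3)$$

If $f$ is Riemann integrable, some fixed $j$ meets the first condition in (2), and the second then holds for all large $M$. Applying the theorem with $(d/2,d/8)$ in place of $(d,\delta)$ gives the following.

**Corollary 1** *Under Assumption 1, the rule of §1.4 is exponentially convergent at every Riemann integrable $f$.*

### 2.2 Sharp Results for Step and Hölder Functions

The last term in (3) depends on the number of cells only through its logarithm. For narrow wells of moderate complexity, the first term therefore dominates. The next theorem shows that no better guarantee can be based on the shape of the well alone.

**Theorem 2** *Let the noise be Gaussian, and suppose that $\{f<f_{min}+d\}$ has volume at most $\varepsilon$. Put $f_a(x)=\min\{f(x-a),f_{min}+d\}$. For every rule and every $M$ there is an $a\in\mathcal X$ with*

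$$\mathrm{err}(f_a,d,M)\ge \varepsilon^{1+1/\varepsilon}\exp\Big(-(1+4\varepsilon)\frac{M\,I(f,d)}{2\sigma^2}\Big).$$

**Corollary 2** *In each of the two cases below, the rule of §1.4 satisfies, under Assumption 1,*

$$\sup_{f\in\mathcal F}\mathrm{err}(f,d,M)\le 3\exp\Big(-(1-6\varepsilon)\frac{MI^*}{2\sigma^2}\Big). \qquad (4)$$

*Under Gaussian noise every rule, even one that knows $\mathcal F$, $d$ and $\sigma$, satisfies*

$$\sup_{f\in\mathcal F}\mathrm{err}(f,d,M)\ge \varepsilon^{1+1/\varepsilon}\exp\Big(-(1+4\varepsilon)\frac{MI^*}{2\sigma^2}\Big). \qquad (5)$$

*(a) Let $D=1$ and $k\ge2$. The class $\mathcal F$ consists of the step functions with at most $k$ half-open arcs as pieces, whose minimum is taken on a set of length at least $\ell$. Here*

$$I^*=\ell d^2 .$$

*We require $\ell\log^6(k/\ell)\le c$ and $M\ge C(k/\ell)\log^4(k/\ell)\max\{1,\sigma^2/d^2\}$, where $c,C>0$ depend only on $\varepsilon$.*

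*(b) Let $0<\alpha\le1$ and $\kappa>0$. The class $\mathcal F$ consists of the periodic functions with $|f(x)-f(y)|\le\kappa|x-y|^\alpha$. With $V_D$ the volume of the unit ball,*

$$I^*=\int_{R^D}(d-\kappa|x|^\alpha)_+^2dx=\frac{2\alpha^2V_D}{(D+\alpha)(D+2\alpha)}\,\kappa^{-D/\alpha}d^{\,2+D/\alpha}.$$

*We require $M\ge3$ and $C(\log^4M/M)^{\alpha/(2\alpha+D)}\le d\le c$, where $c,C>0$ do not depend on $M$ or $d$.*

At the level of the exponent, then, ignorance of the class, the tolerance and the noise level costs an arbitrarily small fraction of the budget. These are worst-case statements. We do not claim that $I(f,d)$ gives the best exponent at each individual $f$, nor that the numerical constants or the power $j^6$ are optimal.

### 2.3 A Short Account of Related Work

The closest results concern pure random search, in which points are drawn independently and their positions are ignored. For Bernoulli observations, Gong and Sellke (2023), following Grossman and Moshkovitz (2020), showed that the optimal worst-case error is $\exp(-(c+o(1))M/\log^2M)$, and they found $c$. Suppose instead that a fraction $\ell$ of the points is optimal and the rest are worse by $d$, as for a step function. Then de Heide *et al.* (2021) obtain an exponent of order $M\ell d^2/\log M$ without knowing $\ell$ or $d$. By using the positions of the points, Corollary 2(a) removes the logarithm and identifies the constant.

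Yakowitz *et al.* (2000) search over low-dispersion point sets. Grill *et al.* (2015) and Bartlett *et al.* (2019) adapt to unknown local smoothness, with guarantees that lose logarithmic factors in the budget. Wang *et al.* (2018) and Paquier *et al.* (2026) study minimax rates for the size of the error on Hölder classes. Several of these methods exploit favorable landscapes in ways that (3) does not. Theorem 5 below allows any of them to be merged with ours.

## 3 PROOFS FOR THE ERROR EXPONENT

### 3.1 Two Lemmas

Consider matches of fixed sizes $n_v$, arranged in a binary tree and played one after another. Let $B$ be a nonempty set of leaves. Both $B$ and the points at the leaves may depend on what happened before the first match. Let $\theta_v$ be the fraction of $B$ lying below match $v$, and put

$$R=\sum_v\theta_v^2/n_v,\qquad S=\sum_v\theta_v/\sqrt{n_v}.$$

If match sizes are read as conductances, $R$ is the energy of a unit flow from $B$ to the root.

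**Lemma 1** *Under Assumption 1, conditionally on the past, the overall winner $W$ satisfies*

$$P\big[f(W)\ge \max_B f+2\sigma S+t\big]\le\exp\big(-t^2/(4\sigma^2R)\big),\qquad t>0.$$

Proof: Let $Z_v$ be the difference of the two noise averages in match $v$. The value of $f$ at the winner of that match exceeds its value at either entrant by at most $|Z_v|$. Sum along the path from a leaf of $B$ to the root, and average over $B$. This gives

$$f(W)\le\max_Bf+\sum_v\theta_v|Z_v|.$$

Put $s=\sigma/\sqrt{n_v}$. Given everything before match $v$, we have $Ee^{w|Z_v|}\le2e^{w^2s^2}$. For $u>0$, Jensen's inequality with $w=u+1/s$ yields

$$Ee^{u|Z_v|}\le(2e^{w^2s^2})^{u/w}\le e^{2us+u^2s^2}.$$

Successive conditioning gives $E\exp(u\sum_v\theta_v|Z_v|)\le\exp(2u\sigma S+u^2\sigma^2R)$. Apply Markov's inequality with $u=t/(2\sigma^2R)$.

End of Proof

In a ladder with base $L$, the path from $z_q$ to the root has at most $q$ matches, each of size at least $L/(2q^2)$. Their contributions satisfy

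$$R_{ladder}\le 2q^3/L,\qquad S_{ladder}\le q^2\sqrt{2/L}. \qquad (6)$$

These bounds do not depend on the total number of entrants.

The second lemma is a standard change of measure.

**Lemma 2** *Run a rule in two environments, with laws $P$ and $Q$. Suppose the $n$th observation $y_n$ is conditionally Gaussian with variance $\sigma^2$ and mean $a_n$ or $b_n$, respectively, these means being bounded functions of the past and $x_n$. Let $A$ be an event determined at a stopping time $\tau\le M$, on which $\sum_{n\le\tau}(a_n-b_n)^2\le V$. Then for $\lambda>0$,*

$$P(A)\ge Q(A)^{1+1/\lambda}\exp\big(-(1+\lambda)V/(2\sigma^2)\big).$$

*In particular,*

$$P(A)\ge Q(A)^2e^{-V/\sigma^2}. \qquad (7)$$

Proof: At time $\tau$, the likelihood ratio $dQ/dP$ is $\Lambda=\exp(G-H/2)$, where

$$G=\sum_{n\le\tau}(b_n-a_n)(y_n-a_n)/\sigma^2,\qquad H=\sum_{n\le\tau}(b_n-a_n)^2/\sigma^2 .$$

Put $p=1+\lambda$. Since $E_P\exp(pG-p^2H/2)=1$, we have $E_P[1_A\Lambda^p]\le\exp(p\lambda V/(2\sigma^2))$. Hölder's inequality gives $Q(A)\le P(A)^{\lambda/p}\exp(\lambda V/(2\sigma^2))$, which rearranges to the claim.

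End of Proof

### 3.2 The Upper Bound

Proof of Theorem 1: Take $f_{min}=0$. Write $I=I(f,d)$, $K=2^j$ and $n=\lfloor N/K\rfloor$. All cells in this proof have level $j$. By (2), $j\le J$ and

$$nK\ge(1-8\varepsilon/7)M\ge M/2,\qquad M\ge 8\sigma^2jK/\delta^2. \qquad (8)$$

Call a cell *rough* if $f$ oscillates by more than $\delta$ on it. Put $a_c=0$ for rough cells. For other cells, let $a_c\in[0,d]$ be the essential supremum of $(d-f)_+$ on $c$. Then

$$\sum_ca_c^2\ge K\big(I-d^2\omega_j(\delta)\big)\ge(1-\varepsilon)KI .$$

If $a_c>0$, then $f\le d-a_c+\delta$ everywhere on $c$. Let $\zeta_c$ be the average noise in $m_c$, and set

$$k_1=\varepsilon KI/d^2,\qquad k_2=4KI/\delta^2 .$$

There are at most $k_1$ rough cells.

*The scan finds part of the well.* Call $c$ *visible* if $a_c>0$ and $m_c\le d+\delta$. A cell with $a_c>0$ that is not visible has $\zeta_c>a_c$. Let $A_1$ be the event that fewer than $k_1$ cells are visible. On $A_1$, some set $U$ of fewer than $k_1$ cells satisfies

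$$\sum_{c\notin U}a_c\zeta_c\ge\sum_{c\notin U}a_c^2 .$$

The right side is at least $(1-2\varepsilon)KI$. For fixed $U$, the left side is sub-Gaussian with variance parameter $\sigma^2\sum_{c\notin U}a_c^2/n$. The inequality thus has probability at most $\exp(-(1-2\varepsilon)nKI/(2\sigma^2))$. By (8), the number of choices of $U$ is at most

$$(K+1)^{k_1}\le e^{2jk_1}\le\exp(\varepsilon MI/(2\sigma^2)).$$

Hence $P(A_1)\le\exp(-(1-5\varepsilon)MI/(2\sigma^2))$.

*The scan produces few false leads.* Let $A_2$ be the event that at least $k_2$ cells have $\zeta_c<-\delta$. By (8), $\log K\le n\delta^2/(4\sigma^2)$. A union bound over sets of $\lceil k_2\rceil$ cells, applied to the sum of their $\zeta_c$, gives

$$P(A_2)\le\big(Ke^{-n\delta^2/(2\sigma^2)}\big)^{\lceil k_2\rceil}\le e^{-k_2n\delta^2/(4\sigma^2)}\le e^{-MI/(2\sigma^2)}.$$

*Some heat has many good entrants.* Suppose that neither $A_1$ nor $A_2$ occurs. Call a cell *good* if $f\le d+3\delta$ at its center. Visible cells are good. Let $i\ge1$ be least with $2^i\ge\min\{K,2(k_1+k_2)\}$. Then $i\le j$ and $2^i\le\max\{2,5k_2\}$. We claim that a fraction at least

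$$\rho=\frac{k_1}{5k_2}=\frac{\varepsilon\delta^2}{20d^2}$$

of the entrants in heat $(j,i)$ are good.

If the heat contains every visible cell, it has at least $\max\{1,k_1\}$ good entrants, and the claim follows. Otherwise $2^i<K$, so $2^i\ge2(k_1+k_2)$, and every entrant has $m_c\le d+\delta$. Discard the rough cells and those with $\zeta_c<-\delta$. At least half of the entrants remain. In each of these, the average of $f$ over the scan points used is at most $d+2\delta$, so the cell is good. This proves the claim.

*The tournament loses little.* The heats and the ladder form one binary tree. Apply Lemma 1, with $B$ the good entrants of heat $(j,i)$. In round $l$ of that heat,

$$\sum_v\theta_v=1,\qquad \theta_v\le2^{l-i}/\rho,\qquad n_v\ge L2^{l-i}/(2j^4).$$

The heat's position in the ladder is $q\le j^2$. Using (6) and the inequality $j^2\le4.5\cdot2^{j/2}$, we obtain

$$R\le\frac{2j^5}{\rho L}+\frac{2j^6}{L}\le\frac{4j^6}{\rho L},$$

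$$S\le j^2\sqrt{2K/L}\,\Big(\sum_{l\ge1}2^{-l/2}+4.5\Big)\le10j^2\sqrt{K/L}.$$

By (2), $2\sigma S\le\delta/2$. Take $t=\delta/2$ in Lemma 1. The conditional probability that $f(X_M)\ge d+4\delta$ is then at most

$$\exp\Big(-\frac{\delta^2\rho L}{64\sigma^2j^6}\Big)=\exp\Big(-\frac{\varepsilon^2\delta^4M}{8960\,\sigma^2d^2j^6}\Big).$$

Adding $P(A_1)$ and $P(A_2)$ gives (3).

End of Proof

### 3.3 The Lower Bound and the Minimax Exponents

Proof of Theorem 2: Put $w=(f_{min}+d-f)_+$ and $I=I(f,d)$. Let $Q$ be the law of the experiment when the objective is the constant $f_{min}+d$. Define

$$A_a=\Big\{\sum_nw(x_n-a)^2\le\frac{MI}{1-2\varepsilon},\quad w(X_M-a)=0\Big\}.$$

Fix an outcome. The sum has integral at most $MI$ with respect to $a$, so the first condition fails on a set of shifts of volume at most $1-2\varepsilon$. The second fails on a set of volume at most $\varepsilon$. By Fubini's theorem, $Q(A_a)\ge\varepsilon$ for some $a$.

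On $A_a$ we have $f_a(X_M)=f_{min}+d$, which is an error for $f_a$. Apply Lemma 2 with $\lambda=\varepsilon$, and note that $(1+\varepsilon)/(1-2\varepsilon)\le1+4\varepsilon$.

End of Proof

Proof of Corollary 2: For (5), apply Theorem 2 to $-d\,1_{[0,\ell)}$ in case (a), and to $\kappa|x|^\alpha$ in case (b). The functions $f_a$ belong to $\mathcal F$, and the volume condition holds when $c$ is small.

For (4), apply Theorem 1 with depth $d'=(1-4\lambda)d$ and $\delta=\lambda d$. In both cases $I(f,d')$ is at least the expression $I^*$ evaluated at $d'$. We may therefore choose a constant $\lambda\in(0,1/5]$ so that $I(f,d')\ge(1-\varepsilon)I^*$ throughout $\mathcal F$.

In case (a), take $j=\lceil\log_2(k/(\varepsilon\ell))\rceil$. Then $\omega_j(\delta)\le k2^{-j}\le\varepsilon\ell\le\varepsilon I(f,d')/d'^2$. In case (b), take the least $j\ge1$ whose cells have diameter at most $(\delta/\kappa)^{1/\alpha}$. Then $\omega_j(\delta)=0$ and $2^j=O(d^{-D/\alpha})$.

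In either case, the stated restrictions give (2) when $C$ is large. The last exponent in (3) is a constant multiple of $Md^2/(\sigma^2j^6)$, and this exceeds $MI^*/(2\sigma^2)$ when $c$ is small.

End of Proof

## 4 TWO THEOREMS ON THE LIMITS OF OFF-LINE LEARNING

### 4.1 The Number of Stages

A rule uses *$r$ stages* if its observations fall into $r$ consecutive groups, with the size and design points of each group chosen before any observation in that group is seen. Yakowitz's static design has one stage. One might expect that a screening stage followed by a few rounds of validation would converge exponentially. No fixed number of rounds does so.

**Theorem 3** *Let the noise be Gaussian, and let $r(M)$ be positive integers. There is a rule using at most $r(M)$ stages that is exponentially convergent at every Riemann integrable function if and only if $r(M)\to\infty$.*

Proof: The heats can be run side by side, so the rule of §1.4 needs at most $1+J+J^2$ stages. The proof of Theorem 1 is unchanged if $J$ is lowered, provided that $J\ge j$. Letting $J\to\infty$ slowly proves sufficiency.

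For necessity, suppose a rule is exponentially convergent at every Riemann integrable function, and uses at most $r$ stages for all $M$ in an infinite set $\mathcal M$.

*A sequence of test functions.* Let $U_k$, $k\ge1$, be the slab on which the first coordinate lies in $[2^{-k},2^{1-k})$. For $b\in\{0,1\}^{\mathbb N}$, let $f_b=1/(k+1)$ on each $U_k$ with $b_k=1$, and let $f_b=1$ elsewhere. Each $f_b$ is bounded and almost everywhere continuous, hence Riemann integrable. Its essential infimum is 0 if $b$ has infinitely many ones.

For fixed $M$, the probability $P_b[f_b(X_M)\ge d]$ is continuous in $b$. Indeed, two sequences that agree in their first $k$ places give the same law on the event that no design point or final point lies in $\bigcup_{l>k}U_l$. For fixed $b$, the probability of this event tends to one as $k\to\infty$. The sets

$$F(d,m)=\{b:\ P_b[f_b(X_M)\ge d]\le e^{-M/m}\text{ for all }M\ge m\}$$

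are therefore closed. For each $d>0$, their union over $m$ omits only countably many $b$. By Baire's theorem, every cylinder contains a smaller cylinder lying in some $F(d,m)$.

We can thus choose cylinders $C_1\supset C_2\supset\cdots$, where $C_j$ fixes the first $k_j$ places and $0=k_0<k_1<\cdots$, such that

$$C_j\subset F\big(1/(k_{j-1}+1),\,m_j\big).$$

Let $g_i$ be the function whose sequence lies in $C_i$ and is zero after place $k_i$. Write $P_i$ for the corresponding law. Put $V[j,i]=\bigcup_{k_{j-1}<k\le k_i}U_k$. Outside $V[j,i]$ we have $g_i\ge1/(k_{j-1}+1)$, so

$$P_i[X_M\notin V[j,i]]\le e^{-M/m_j}\qquad(j\le i,\ M\ge m_j). \qquad (9)$$

For $i<n$, the functions $g_i$ and $g_n$ differ only on $V[i+1,n]$, and there by at most 1.

*An induction over stages.* Let $N_s[j,i]$ count the observations in $V[j,i]$ during the first $s$ stages. We claim that for each $s\le r$ there are sequences $T(j)\to0$ and $\tau(i)\to0$ with the following property. For each $i$, and for infinitely many $M\in\mathcal M$, the event

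$$A_i=\{N_s[j,i]\le T(j)M\text{ for all }j\le i\}$$

satisfies $P_i(A_i)\ge e^{-\tau(i)M}$.

This is trivial for $s=0$. Assume it for some $s<r$, and fix $n$. For each $l\le n$, round down to a multiple of $1/n^2$ the fraction of $M$ that stage $s+1$ assigns to $V[l,l]$. The number of possible rounded vectors does not depend on $M$. Hence there is one vector $u^{(n)}$ such that the part $A_n'$ of $A_n$ on which it occurs satisfies

$$P_n(A_n')\ge e^{-(\tau(n)+1/n)M}$$

for infinitely many $M\in\mathcal M$.

Along a subsequence, $u^{(n)}$ converges coordinatewise to some $u$ with $\sum_lu_l\le1$. Given $i$, choose $n=n(i)>i$ with $\sum_{l\le i}|u^{(n)}_l-u_l|\le1/i$. On $A_n'$, for all $j\le i$,

$$N_{s+1}[j,i]/M\le T'(j):=T(j)+\sum_{l\ge j}u_l+2/j ,$$

and $T'(j)\to0$.

The design of stage $s+1$ is known at the end of stage $s$, so $A_n'$ is determined by that time. On $A_n'$, at most $T(i+1)M$ observations have by then been taken where $g_i\ne g_n$. By (7), $P_i(A_n')\ge e^{-\tau'(i)M}$, where

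$$\tau'(i)=2\tau(n(i))+2/n(i)+T(i+1)/\sigma^2\longrightarrow0 .$$

This proves the claim for $s+1$.

*The contradiction.* Take $s=r$. Choose $j\ge2$ with $T(j)/\sigma^2<1/(2m_1)$. Then choose $i\ge j$ with $\tau(i)<\min\{1/m_j,1/(4m_1)\}$. By (9), the event $A=A_i\cap\{X_M\in V[j,i]\}$ has $P_i(A)\ge e^{-\tau(i)M}/2$ for infinitely many $M$. For these $M$, (7) gives

$$P_{j-1}(A)\ge\tfrac14\exp\big(-(2\tau(i)+T(j)/\sigma^2)M\big),$$

which eventually exceeds $e^{-M/m_1}$. But $X_M\notin V[1,j-1]$ on $A$. This contradicts (9).

End of Proof

### 4.2 The Measurable Case

Corollary 1 does not extend to all bounded measurable objectives. The proof adapts a device of Gong and Sellke (2023), who let the apparent value of a point drift with the logarithm of its sample count. Here the rule may use the positions of its points in any way.

**Theorem 4** *Let the noise be Gaussian. For every rule there is a Borel function $f:\mathcal X\to[0,1]$ with $f_{min}=0$ and*

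$$\limsup_M M^{-1}\log\mathrm{err}(f,1/2,M)=0 .$$

Proof: Let $P_0$ be the law under the zero objective. Choose a Borel set $Z$ of volume zero that carries the singular parts of the $P_0$-distributions of all design points and final points, for all $M$. Let $\mathcal G$ consist of the Borel functions $\mathcal X\to[0,1]$ that equal 1 on $Z$. It is complete in the $L^1$ distance.

Convergence in $\mathcal G$ implies convergence in $P_0$-probability of the values at the design points and at $X_M$. The likelihood ratios with respect to $P_0$ then converge in probability as well. By Fatou's lemma, $P_f[f(X_M)>1/2]$ is lower semicontinuous in $f$. Hence

$$\mathcal O_m=\{f\in\mathcal G:\ P_f[f(X_M)>1/2]>e^{-M/m}\text{ for some }M\ge m\}$$

is open. The sets $\{f:f_{min}<1/m\}$ are open and dense. By Baire's theorem, it is enough to show that each $\mathcal O_m$ is dense.

Fix $f_0\in\mathcal G$. Choose an integer $H$ with $12/H^2+2^{-H}<\sigma^2/m$, and then a large level $j$. Put $n_l=2^{l-2H}M$ for $1\le l\le H$, and

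$$\phi(t)=\#\{l:n_l<t\}/H.$$

Let $Q$ be the environment in which the $t$th observation within a cell of level $j$, if taken at $x$, has mean $\max\{f_0(x),\phi(t)\}$.

At the end of a run, let $N_c$ be the number of observations in cell $c$. Define $g=1$ on the cell containing $X_M$, and $g=\max\{f_0,\phi(N_c)\}$ on every other cell $c$. Then $g\in\mathcal G$, and $g$ differs from $f_0$ on at most $M/n_1+1\le4^H$ cells. There are at most $(H+1)^{2^j}$ possibilities for $g$. Fix one that arises on an event $A$ with $Q(A)\ge(H+1)^{-2^j}$.

On $A$, we bound the sum of squared differences between $g(x_n)$ and the means under $Q$. The cell containing $X_M$ contributes at most $n_H=2^{-H}M$. In another cell, at most $2^{1-h}N_c$ observations have $\phi(N_c)-\phi(t)=h/H$, for each $h\ge1$. That cell contributes at most

$$N_c\sum_{h\ge1}2^{1-h}h^2/H^2=12N_c/H^2 .$$

Since $g(X_M)=1$ on $A$, (7) gives

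$$P_g[g(X_M)=1]\ge(H+1)^{-2^{j+1}}\exp\big(-(12/H^2+2^{-H})M/\sigma^2\big).$$

For large $M$ this exceeds $e^{-M/m}$. So $\mathcal O_m$ contains a function within $L^1$ distance $4^H2^{-j}$ of $f_0$, and $j$ was arbitrary.

End of Proof

## 5 THEOREMS FOR COMBINED AND CONCURRENT LEARNING

### 5.1 Merging Rules

In the 8 puzzle, a method was chosen on a mistaken premise about the objective. A ladder can combine countably many methods, and the share of the budget given to each does not shrink as $M$ grows.

Given rules $\mathcal A_1,\mathcal A_2,\dots$, put $L=M/6$. For each $q\le\sqrt L$, run $\mathcal A_q$ with budget $\lfloor L/q^2\rfloor$ to obtain a point $z_q$. Return the winner of the ladder with base $L$. This uses at most $5L\le M$ observations.

**Theorem 5** *Under Assumption 1, for all $f$, all $q$, all $d,\delta>0$ and all $M\ge\max\{6q^2,192\sigma^2q^4/\delta^2\}$, the merged rule satisfies*

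$$\mathrm{err}(f,d+\delta,M)\le P[f(z_q)\ge f_{min}+d]+\exp\Big(-\frac{\delta^2M}{192\sigma^2q^3}\Big).$$

Proof: Apply Lemma 1 with $B$ the leaf of $z_q$ and $t=\delta/2$. By (6), $R\le12q^3/M$ and $2\sigma S\le\delta/2$.

End of Proof

### 5.2 A Narrow Well of Any Shape

In Theorem 2, the tolerance equals the depth of the well. We now show that for a single narrow well, every smaller tolerance can be met with the same exponent.

Let $\psi\ge0$ be Riemann integrable on $R^D$ and zero outside $[-1/2,1/2]^D$, with essential supremum $\Delta>0$. For small $\ell$, let $f_{a,\ell}(x)=-\psi((x-a)/\ell)$ be the well of width $\ell$ centered at $a$. Its energy is $I_\ell=\ell^D\int\psi^2$.

**Theorem 6** *For each $\varepsilon\in(0,1/10]$ there is a rule, independent of $\psi$, $\ell$, $d$ and $\sigma$, with the following property under Assumption 1. For every such $\psi$, every $d\in(0,\Delta]$, every sufficiently small $\ell$, and then all sufficiently large $M$,*

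$$\sup_a\mathrm{err}(f_{a,\ell},d,M)\le7\exp\big(-(1-7\varepsilon)MI_\ell/(2\sigma^2)\big). \qquad (10)$$

*Under Gaussian noise, if $\ell^D\le\varepsilon$, the left side is at least $\varepsilon^{1+1/\varepsilon}\exp(-(1+4\varepsilon)MI_\ell/(2\sigma^2))$ for every rule.*

Proof: The lower bound is Theorem 2 at depth $\Delta$, since the error probability is nonincreasing in $d$.

For the upper bound, first run the rule of §1.4 with budget $\lceil(1-\varepsilon)M\rceil$, obtaining a point $z$. Use the remaining budget to merge the following rules. Rule $\mathcal A_1$ returns $z$. For $q\ge2$, rule $\mathcal A_q$ is that of §1.4, rescaled to the cube of side $2^{-q}$ centered at $z$.

Choose $0<\delta\le\Delta/5$ with $\int(\psi-4\delta)_+^2\ge(1-\varepsilon)\int\psi^2$. Riemann's criterion for $\psi$ holds uniformly over grids of small mesh. So Theorem 1 applies at depth $\Delta-4\delta$ with $j=O(\log(1/\ell))$, uniformly in $a$. For small $\ell$ we have $j^{-6}\gg\ell^D$, and therefore

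$$P[f_{a,\ell}(z)\ge0]\le3\exp\big(-(1-7\varepsilon)MI_\ell/(2\sigma^2)\big).$$

Suppose that $f_{a,\ell}(z)<0$, and take $q$ with $3\ell\le2^{-q}<6\ell$. The cube of $\mathcal A_q$ contains the whole well, whose width after rescaling lies between $1/6$ and $1/3$. Theorem 1 shows that for large $M$ this rule misses the minimum by $d/2$ or more with conditional probability at most $3e^{-cM/q^2}$. Here $c>0$ does not depend on $a$, $z$ or $\ell$. Theorem 5, with slack $d/2$, adds a term $e^{-c'M/q^3}$. Since $q=O(\log(1/\ell))$, both exponents exceed $MI_\ell/(2\sigma^2)$ for small $\ell$. This gives (10).

End of Proof

### 5.3 Learning On-Line and Off-Line at Once

Yakowitz (1992) measures on-line performance by the loss $\sum_{v\le n}P[f(x_v)\ge f_{min}+d]$, up to the strictness of the inequality. The final result determines the order of the off-line exponent that a given on-line loss permits.

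**Corollary 3** *Let $g(0)=0$, let $g$ have increments 0 or 1, and let $g(n)/\log n\to\infty$. Under Assumption 1, there is an on-line rule with the following property. For every Riemann integrable $f$ and every $d>0$, its loss is at most $g(n)+O(1)$, and its recommended point at time $n$ has error probability $O(e^{-\gamma g(n)})$ for some $\gamma>0$. Under Gaussian noise, no rule with loss $O(g(n))$ at all such $f$ has, at all of them, an exponent of larger order than $g(n)$.*

Proof: At the times when $g$ increases, run the rule of §1.4 with budgets $1,2,4,\dots$ in succession. Recommend the output of the latest completed run, and play that point at all other times. The budget of that run exceeds $g(n)/4$, so Corollary 1 gives the error bound. These errors are summable, which gives the loss bound.

For the converse, let $f$ be the indicator of one half of the cube, and let $d=1$. Suppose the error probability under $f$ at time $n$ is at most $1/4$. By Markov's inequality, with probability at least $1/2$ the recommendation lies in $\{f=0\}$ and only $O(g(n))$ observations have been taken in $\{f=1\}$. By (7), this event has probability at least $e^{-O(g(n))}$ under the objective $-f$, for which it is an error.

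End of Proof

## ACKNOWLEDGMENTS

Several ingredients come from earlier work. Knockouts whose matches lengthen toward the final appear in Feige *et al.* (1994) and Falahatgar *et al.* (2017). Following a search by a selection procedure is familiar in simulation (Boesel *et al.* 2003). The flow in Lemma 1 is in the spirit of the resistance bounds of Lyons *et al.* (1999). Sharing a budget among countably many methods goes back to Levin (1973). The integral in Corollary 2(b) is the same cone energy that governs exact constants in uniform-norm regression (Korostelev 1993).
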